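\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\WL}[1]{\ensuremath{#1\text{-}\mathsf{WL}}}
\newcommand{\OSWL}[1]{\ensuremath{#1\text{-}\mathsf{OSWL}}}
\newcommand{\OSAN}[1]{\ensuremath{#1\text{-}\mathsf{OSAN}}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}\ }

\title{Adaptive Subgraph Sampling Cannot Beat\\ Enumerating All $n^k$ Ordered Subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subgraph-enhanced graph neural networks (GNNs) of order $k$ run message passing on $n^k$ marked copies of an $n$-vertex graph. Several architectures try to avoid this cost by learning which copies to process, but it is not known whether any such policy retains the expressive power of full enumeration. Here, we show that, in the worst case, it does not. We consider samplers that hold up to $K$ marks at a time and move them freely, guided by message passing, with unlimited computation and perfect recall of their observations. For all constants $k$ and $K$, we construct sparse graphs that the $k$-ordered subgraph Weisfeiler--Leman test distinguishes, while every such sampler needs $\Omega(n^k)$ steps. The bound is unconditional, is attained on these graphs by uniform sampling, and remains $n^{k-o(1)}$ for $K=o(\log n)$. Its proof encodes a tower of finite fields in a graph so that solving one stage of a search gives no shortcut for the next. In addition, we show that samplers that draw each subgraph afresh are quadratically worse than enumeration: their worst-case cost is $\Theta(n^{2k})$ subgraphs, and it is still $\Omega(n^k)$ when each subgraph marks a small constant fraction of the vertices.
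\end{abstract}

\section{Introduction}

Message-passing neural networks (MPNNs) distinguish no more graphs than the $1$-dimensional Weisfeiler--Leman algorithm (\WL{1}) does \citep{morris19,xu19}. Subgraph-enhanced GNNs overcome this limit by running an MPNN on many copies of the input, each with a few vertices marked or deleted \citep{cotta21,esan,papp22}. \citet{qian22} organized these models into the hierarchy of $k$-ordered subgraph aggregation networks (\OSAN{k}s), whose power is that of a combinatorial test, the \OSWL{k}. Each level is stronger than the previous one, and level $k$ processes $n^k$ subgraphs.

Hence, \citet{qian22} proposed to train an upstream MPNN that selects a few useful subgraphs. Later policies choose the marks sequentially \citep{policy} or move them around by reinforcement learning \citep{kong23}. These works share one question, stated explicitly by the last two: \emph{can a good selection policy provide the expressive power of all subgraphs at a much lower cost?} Existing results compare particular policies on particular graphs. They leave open that a well-trained search always finds an informative $k$-tuple in, say, $O(kn)$ steps, by locating its vertices one after another.

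\xhdr{Present work}
First, we answer the question in the negative for all policies that move a bounded number of marks under the guidance of MPNNs. Concretely,
\begin{itemize}
\item we introduce \emph{$K$-samplers}, which may keep, erase, and place up to $K$ marks as an arbitrary function of all \WL{1} color histograms seen so far.
\item We show that $K$-samplers need $\Omega(n^k)$ steps to match the \OSWL{k}, for every constant $K$, however large compared to $k$. For $K=o(\log n)$, they need $n^{k-o(1)}$ steps (Theorem~\ref{thm:main}).
\end{itemize}
The hard graphs have only $O(n)$ edges, and the sampler may be tailored to them. Thus, the obstacle is neither the size of the input nor the cost of computation or training.

Second, we consider samplers that build every subgraph from scratch, as the data-driven \OSAN{k} does. Concretely,
\begin{itemize}
\item we show that their worst-case cost is $\Theta(n^{2k})$ subgraphs for every constant $K\ge k$.
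\item We show that larger subgraphs do not bring the cost below that of enumeration: $\Omega((n^2/K)^k)$ subgraphs are needed for all $K$ up to a constant fraction of $n$ (Theorem~\ref{thm:restart}).
\end{itemize}

\subsection{Related work}

\xhdr{Subgraph-enhanced GNNs}
The power of architectures that use all subgraphs was studied by \citet{qian22}, \citet{papp22}, \citet{frasca22}, and \citet{zhang23}, and that of the corresponding counting logics by \citet{rassmann}.

\xhdr{Selecting subgraphs}
The closest results are due to \citet{policy} and \citet{kong23}. The former give graphs on which a sequential policy needs $\ell$ subgraphs and uniform sampling needs $\Theta(\ell\log\ell)$, and on which the policy of \citet{qian22} reduces to uniform sampling. The latter show that their MAG-GNN can outperform random moves. Neither bounds the cost of all adaptive policies. \citet{tahmasebi} bound the number of subgraphs needed for counting patterns in terms of the number of values that a subgraph encoder can output; we place no limit on this number. \citet{nerem26} prove lower bounds on the number of independent trials for MPNNs with uniformly random vertex colors. They combine hexagons and pairs of triangles through a parity gadget, as our proof of Theorem~\ref{thm:restart} does, but their colorings are not chosen by a policy.

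\xhdr{Search with few pebbles}
Lower bounds for individualization-refinement algorithms \citep{neuen18,anders21} concern a search tree fixed by a cell selector. Our samplers choose any color class and may erase marks in any order. In this respect, they resemble the jumping automata of \citet{cook80}, equipped with random jumps and a \WL{1} oracle. Our construction uses three known ideas: the parity gadgets of \citet{cfi}, the simulation of monotone circuits by splitting pairs of vertices \citep{grohe99,arvind17}, and the fact that an invisible fugitive escapes few searchers on a deep tree \citep{parsons,kirousis}. For the link between such search games and Weisfeiler--Leman type games, see \citet{montacute}. The new ingredients are the tower of fields and its analysis.

\section{Preliminaries}

Let $[n]=\{1,\dots,n\}$. Graphs are finite, simple, undirected, and vertex-labeled. A \emph{$K$-marking} of a graph $G$ is a tuple $\g\in(V(G)\cup\{\bot\})^K$, where $g_i=\bot$ means that mark $i$ is unused.

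\xhdr{The \WL{1} and the \OSWL{k}}
Given $G$ and $\g$, the initial color of a vertex consists of its label and the set of marks on it. In each round, the new color of a vertex is the pair of its old color and the multiset of the old colors of its neighbors. The \emph{color} $\chi_\g(v)$ is the sequence of the colors of $v$ in all rounds, so colors can be compared across graphs. The color of a vertex determines the multiset of colors of its neighbors. The \emph{histogram} of $\g$ is the multiset of $\chi_\g(v)$ for $v\in V(G)$. The features that an MPNN computes at $v$ are functions of $\chi_\g(v)$ and the histogram.

The \OSWL{k} \emph{distinguishes} two graphs if their multisets of histograms, taken over all $k$-tuples of vertices, differ. This is the vertex-subgraph variant of \citet{qian22}, whose neural counterpart is used in their experiments.

\xhdr{Equitable partitions}
A partition of $V(G)$ is \emph{equitable} for $(G,\g)$ if each class has a single initial color and, for all classes $P$ and $P'$, all vertices of $P$ have the same number $d(P,P')$ of neighbors in $P'$. For example, the orbits of a group of automorphisms fixing all marked vertices form an equitable partition. Induction on the rounds gives the following.

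\begin{lemma}\label{lem:equitable}
Let two graphs have the same vertices, labels, and marking $\g$. If some partition is equitable for both, with the same numbers $d(P,P')$, then $\chi_\g$ is the same function in both graphs.
\end{lemma}

\section{Subgraph samplers}

We now define a model of subgraph selection, state its limits, and relate it to existing architectures. All proofs are in the appendix.

\subsection{The model}

A \emph{$K$-sampler} starts with all $K$ marks unused and always observes the histogram of the current marking $\g$. In one \emph{step}, it either
\begin{itemize}
\item erases a mark, or
\item chooses an unused mark and a color occurring in the histogram, whereupon the mark is placed on a uniformly random vertex of that color.
\end{itemize}
After $T$ steps, it outputs a bit. Its choices and its output are arbitrary randomized functions of all its previous observations and choices. Its \emph{advantage} on graphs $G$ and $H$ is the absolute difference between its probabilities of outputting $1$ on $G$ and on $H$. It \emph{separates} them if its advantage is at least $1/2$.

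A sampler can thus hold some marks fixed while trying out others, backtrack, copy marks, and compare several tuples. Processing $m$ subgraphs takes at most $2Km$ steps. Some bound on $K$ is necessary for a lower bound beyond $n$, since $n$ marks on distinct vertices determine the graph up to isomorphism.

A sampler is \emph{restarting} if it works in \emph{episodes}, each of which places at most $K$ marks and then erases all of them. Each episode yields one subgraph. Its choices may still depend on everything observed before.

\subsection{Expressive power of samplers}

Our main result shows that no policy improves on enumeration by more than a factor depending only on $k$ and $K$.

\begin{theorem}\label{thm:main}
For every $k\ge1$, there is a constant $C$ such that for all $K\ge1$ and $n\ge C^K$, there are graphs $G$ and $H$ with $n$ vertices and at most $8n$ edges satisfying the following.
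\begin{enumerate}
\item[(a)] Some $k$-tuple of $G$ has a histogram that no $k$-tuple of $H$ has. In particular, the \OSWL{k} distinguishes $G$ and $H$.
\item[(b)] Every $K$-sampler with $T$ steps has advantage at most $C^K\,T/n^k$ on $G$ and $H$.
\end{enumerate}
\end{theorem}

Hence, separating $G$ and $H$ takes $\Omega(n^k)$ steps for constant $K$, and $n^{k-o(1)}$ steps for $K=o(\log n)$. By (a), drawing $n^k$ uniformly random $k$-tuples has advantage at least $1-1/e$. So uniform sampling is optimal on these graphs up to a constant factor, for every constant $K\ge k$.

The idea is as follows. A $k$-tuple of vertices names $s=3k$ vectors in a space with $N=\Theta(n^{1/3})$ elements. The \WL{1} tests these vectors against $s-1$ linear equations in turn and finally compares one of them with a secret vector. Only this last comparison differs between $G$ and $H$. The sampler sees how many tests it has passed, so we must stop it from building on partial successes. To this end, the arithmetic of equation $\ell$ is visible only on vectors that have passed the earlier tests, and its coefficients come from a new field $F_\ell\supset F_{\ell-1}$. The earlier tests are invariant under all $F_{\ell-1}$-linear bijections, and a random such bijection scrambles equation $\ell$. As a result, each new solution of the first $\ell$ equations costs $\Omega(N)$ new solutions of the first $\ell-1$. The costs multiply to $\Omega(N^s)=\Omega(n^k)$.

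The next result shows that restarting doubles the exponent.

\begin{theorem}\label{thm:restart}
Let $k\ge1$.
\begin{enumerate}
\item[(a)] Any two $n$-vertex graphs distinguished by the \OSWL{k} are separated by a restarting $k$-sampler with $4n^{2k}$ episodes.
\item[(b)] There is $c>0$ such that for all sufficiently large $n$, there are two $n$-vertex graphs distinguished by the \OSWL{k} with the following property. For every $K\le cn$, a restarting $K$-sampler needs at least $c\,(n^2/K)^k$ episodes to separate them.
\end{enumerate}
\end{theorem}

\xhdr{Architectures captured by samplers}
We consider graph-level outputs and assume that ties are broken uniformly at random.

\begin{proposition}\label{prop:capture}
The output distributions of the following architectures can be reproduced by samplers.
\begin{enumerate}
\item[(a)] The data-driven vertex-subgraph \OSAN{K} of \citet{qian22}, with an MPNN as upstream model and $m$ sampled $K$-vertex subgraphs, by a restarting $K$-sampler with $m$ episodes.
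\item[(b)] MAG-GNN \citep{kong23}, with $m$ tuples of length $k'$, a state matrix computed from MPNN features, and $t$ vertex replacements, by an $(mk'+1)$-sampler with $mk'+2t$ steps.
\item[(c)] \textsc{Policy-Learn} \citep{policy}, with $m$ selected subgraphs, by a restarting $m$-sampler with one episode.
\end{enumerate}
\end{proposition}

Consequently, whatever their weights, matching the \OSWL{k} requires $\Omega(n^{2k})$ subgraphs of constant size for the first architecture, $\Omega(n^k)$ replacements for the second when $m$ and $k'$ are constant, and $\Omega(n)$ subgraphs for the third, already for $k=1$.

\section{Conclusion}

We showed that moving a bounded number of marks under the guidance of message passing cannot reach the power of the \OSWL{k} in $o(n^k)$ steps, and that drawing subgraphs afresh costs $\Theta(n^{2k})$. These are worst-case statements, and our constant $C$ is as large as $2^{k^{O(k)}}$. They are consistent with the empirical gains of learned selection, but they show that a guarantee for such policies must use assumptions on the data. It remains open whether Theorem~\ref{thm:main} extends to polylogarithmically many marks or to upstream models as strong as the folklore \WL{2}.

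\appendix

\section{General samplers: Proof of Theorem~\ref{thm:main}}

We first construct a circuit and encode it in a graph. We then show that the \OSWL{k} can evaluate the circuit, that a sampler learns nothing about the parts it has not reached, and that reaching them is slow. Throughout, $k$ and $K$ are fixed and $s=3k$.

\subsection{Construction of the circuit}

Let $\mathbb{F}_2=F_0\subset F_1\subset\dots\subset F_{s-1}=F$ be finite fields with $[F_\ell:F_{\ell-1}]=s$. Let $c_{\ell,1},\dots,c_{\ell,s}$ be a basis of $F_\ell$ over $F_{\ell-1}$. Let $U$ be a nonzero $F$-vector space with $N$ elements. For $\x$ in $U^s$ or $F^s$, set
\[
L_\ell(\x)=\sum_{i=1}^s c_{\ell,i}\,x_i,\qquad \ell\in[s-1].
\]
The $s-1$ equations $L_\ell=0$ have a common nonzero solution $\xi\in F^s$. After renumbering the coordinates and scaling, we have $\xi_1=1$. Fix a nonzero $x^*\in U$.

\xhdr{Sorts, gates, and rules}
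The circuit has a set of \emph{sorts}, each with a \emph{level}. A \emph{signal} is a pair $(A,x)$ of a sort $A$ and a \emph{value} $x\in U$. A \emph{gate} $f$ has two distinct input sorts $A,A'$, an output sort $A''$, and a partial function $\varphi_f$ from $U^2$ to $U$. Its level is that of $A''$. For \emph{all} $x,y,z\in U$, there is a \emph{rule} $(f,x,y,z)$ with \emph{inputs} $(A,x)$ and $(A',y)$ and \emph{head} $(A'',z)$. The rule is \emph{true} if $\varphi_f(x,y)=z$.

For $0\le\ell<s$ and $i\in[s]$, there is a sort $A_{\ell,i}$ of level $\ell$. Signals of level $0$ are \emph{sources}. For each $\ell\in[s-1]$ and $i\in[s]$, list $[s]\setminus\{i\}$ as $j_1,\dots,j_{s-1}$, set $\alpha_m=c_{\ell,j_m}/c_{\ell,i}$, and add new sorts $S_2,\dots,S_{s-1}$ of level $\ell$ and the gates
\begin{align*}
A_{\ell-1,j_1},\,A_{\ell-1,j_2}&\to S_2, & \varphi(x,y)&=\alpha_1x+\alpha_2y,\\
S_{m-1},\,A_{\ell-1,j_m}&\to S_m, & \varphi(x,y)&=x+\alpha_my\qquad(3\le m\le s-1),\\
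S_{s-1},\,A_{\ell-1,i}&\to A_{\ell,i}, & \varphi(x,y)&=y\text{ if }x=y,\text{ undefined otherwise}.
\end{align*}
In characteristic two, this chain passes $x_i$ on to $A_{\ell,i}$ exactly when $L_\ell(\x)=0$. Finally, a \emph{last gate} leads from $A_{s-1,1}$ and $A_{s-1,2}$ to a new sort of level $s$. Its function maps $(x,y)$ to $0$ if $x=x^*$ and is undefined otherwise.

Let $R_G$ be the set of true rules, and let $R_H$ be $R_G$ without the rules of the last gate.

\subsection{Construction of the graphs}

Let $B$ be the complete ternary tree of depth $2K$. We call its vertices \emph{nodes}. For any set $R$ of rules, we define a graph $X(R)$. Its vertices and labels do not depend on $R$.

\begin{enumerate}
\item \emph{Wires.} A wire $W$ consists of two adjacent vertices $W^0$ and $W^1$. Each non-source signal $\sigma$ has a wire $W(\sigma,a)$ for every node $a$, labeled by $a$ and the sort of $\sigma$. Each source $\sigma$ has a single wire, labeled by its sort, and $W(\sigma,a)$ denotes this wire for all $a$.

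\item \emph{Handles.} For each $j\in[k]$ and each choice of one wire vertex from each of the sorts $A_{0,3j-2}$, $A_{0,3j-1}$, and $A_{0,3j}$, there is a vertex with label $j$ adjacent to these three vertices.

\item \emph{Detectors.} Let $\rho$ be a rule of a gate $f$, with inputs $\sigma_1,\sigma_2$ and head $\sigma_3$. For each node $b$ and $\varepsilon\in\{0,1\}$, there is a detector $D(\rho,b,\varepsilon)$, built as follows.
\begin{itemize}
\item It has a Boolean variable for each edge of $B$, and four variables $q_{a,i,j}$, $i,j\in[2]$, for each node $a$. Each variable $q$ is represented by a \emph{pair} of vertices $q^0,q^1$, labeled by $f$, $b$, and the name of the variable.
\item The variables \emph{at} $a$ are the four $q_{a,i,j}$ and those of the edges incident to $a$. The \emph{cloud} at $a$ has one vertex for each assignment $\beta$ of even weight to these variables. This vertex has label $(f,b,a)$ and is adjacent to $q^{\beta(q)}$ for each variable $q$ at $a$.
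\item The pair $q_{a,i,j}$ is joined to $W(\sigma_i,a)$ by a perfect matching, called a \emph{link at $a$}. A link is \emph{straight} if it preserves superscripts and \emph{crossed} otherwise.
\item All vertices of the cloud at the root are adjacent to $W(\sigma_3,b)^\varepsilon$.
\end{itemize}
The \emph{base link} of a detector is the link of $q_{a,1,1}$ for the root $a$. It is crossed if $\rho\in R$ and $\varepsilon=1$. All other links are straight.
\end{enumerate}

We also allow isolated vertices with a label of their own as padding. We set $G=X(R_G)$ and $H=X(R_H)$.

\xhdr{Indices and cells}
The \emph{indices} of a vertex are at most three signals: its signal for a wire vertex, the three adjacent sources for a handle, and $\sigma_1,\sigma_2,\sigma_3$ for a detector vertex. The pairs and clouds of detectors are \emph{cells}, and every other vertex is a cell by itself. The cloud at $a$, the pairs $q_{a,i,j}$, and the pair of the edge from $a$ to its parent \emph{belong to} $a$.

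\xhdr{Active signals}
Fix $R$ and a marking. A source is \emph{active} if it is an index of a marked vertex. Inductively, a rule is \emph{open} if both its inputs are active, and \emph{closed} otherwise; a non-source signal is \emph{active} if it is the head of an open rule in $R$. These notions depend only on $R$ and the cells of the marks. For $R\in\{R_G,R_H\}$ and $\ell\in[s-1]$, the construction gives
\begin{equation}\label{eq:active}
\begin{gathered}
(A_{\ell,i},x)\text{ is active}\iff x=x_i\text{ for some }\x\in U^s\text{ such that}\\
L_\ell(\x)=0\text{ and }(A_{\ell-1,j},x_j)\text{ is active for all }j\in[s].
\end{gathered}
\end{equation}

\subsection{The \OSWL{k} distinguishes the graphs}

Let $\g$ consist of $k$ handles of $G$ whose indices are the sources $(A_{0,i},\xi_ix^*)$ for $i\in[s]$. By \eqref{eq:active}, all signals $(A_{\ell,i},\xi_ix^*)$ are active. Since $\xi_1=1$, a true rule of the last gate is open.

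\begin{lemma}\label{lem:distinguish}
No $k$-tuple of $H$ has the histogram of $\g$.
\end{lemma}

\begin{proof}
Suppose that $\g'$ does. Call a signal $\sigma$ \emph{matched} to a signal $\sigma'$ of the same sort if, for every node $a$, each vertex of $W(\sigma,a)$ has a color that occurs only once in $(G,\g)$, and these two colors are those of $W(\sigma',a)$ in $(H,\g')$. These colors then occur only once in $(H,\g')$, too. It suffices to check this for one vertex of each wire, as the other is its only neighbor with the same label. We show by induction that every signal active in $(G,\g)$ is matched.

The vertices $g_j$ and $g'_j$ have the same color, so both are handles with label $j$. The three neighbors of a handle have distinct labels. Hence, the active sources are matched.

Now take an open rule in $R_G$ with gate $f$ and head $\sigma_3$, whose inputs $\sigma_1,\sigma_2$ are matched to $\sigma_1',\sigma_2'$. For each $i$ and $a$, pick one color $\kappa_{a,i}$ of $W(\sigma_i,a)$. Fix a node $b$. In both graphs, proceeding from the leaves, call a vertex with label $(f,b,a)$ \emph{good} if
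\begin{itemize}
\item for all $i,j\in[2]$, its neighbor in the pair $q_{a,i,j}$ has a neighbor of color $\kappa_{a,i}$, and
\item for each child $a'$ of $a$, its neighbor in the pair of the edge $aa'$ has a good neighbor with label $(f,b,a')$.
\end{itemize}
Whether a vertex is good depends only on its color. Good vertices occur only in detectors for $f$ and $b$ whose inputs are $\sigma_1,\sigma_2$ in $G$, or $\sigma'_1,\sigma'_2$ in $H$.

In such a detector, the first condition prescribes the four values $q_{a,i,j}$. Each input wire is linked twice, so their sum modulo $2$ is the number of crossed links at $a$. By induction, each non-root cloud has exactly one good vertex, and its value on the parent edge is the parity of the number of crossed links in the subtree. Thus, the root cloud has a good vertex if and only if the detector has an even number of crossed links.

Each vertex with the label of $W(\sigma_3,b)$ is attached to the root cloud of exactly one such detector. In $G$, the only one of these vertices without a good neighbor is therefore $W(\sigma_3,b)^1$, because $\varphi_f$ is a partial function. Since the histograms agree, $H$ also has such a vertex. Hence, $R_H$ contains a rule of $f$ with inputs $\sigma_1',\sigma_2'$. Its head $\sigma_3'$ is unique, and the vertex is $W(\sigma_3',b)^1$. As $b$ was arbitrary, $\sigma_3$ is matched to $\sigma_3'$.

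At the last gate, this argument yields a rule of that gate in $R_H$, a contradiction.
\end{proof}

\subsection{Closed rules cannot be read}

A sampler may place its marks inside detectors and move them around for as long as it likes. We show that this reveals nothing about a closed rule.

\xhdr{Flips}
To \emph{toggle} a link is to change it from straight to crossed or back. Let $\lambda\neq\lambda'$ be links of one detector, at nodes $a$ and $a'$. Negate their two variables and the variables of all edges on the path from $a$ to $a'$. At every node, an even number of variables is negated, so this defines a permutation of the pairs and clouds. We call it the \emph{flip} between $\lambda$ and $\lambda'$. For $\lambda=\lambda'$, the flip is the identity.

Whichever links are crossed, a flip is an isomorphism onto the graph with $\lambda$ and $\lambda'$ toggled. It maps each cell to itself and moves only vertices of this detector in cells belonging to nodes on the path. Flips are commuting involutions, and the flips between $\lambda,\lambda'$ and between $\lambda',\lambda''$ compose to the flip between $\lambda,\lambda''$.

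\xhdr{Dormant links}
Fix $R$ and a $K$-marking $\g$. A mark on a non-source wire $W(\sigma,a)$ \emph{blocks} the node $a$. A mark in $D(\rho,b,\varepsilon)$ blocks $b$ and the node to which its cell belongs. At most $2K$ nodes are blocked, so some node is not. A source wire is \emph{dormant} if its signal is inactive. Another wire $W(\sigma,a)$ is dormant if $\sigma$ is inactive and $a$ is not blocked. A link is dormant if its wire is. Note that a detector of a closed rule has a dormant link at every unblocked node.

\begin{lemma}\label{lem:dormant}
Toggling any set of dormant links of $X(R)$ leaves $\chi_\g$ unchanged.
\end{lemma}

\begin{proof}
In each detector of a closed rule whose base link is crossed, apply the flip between the base link and a dormant link. The same permutation is an isomorphism for the graphs before and after the toggling, and it preserves the cells of the marks. We may therefore assume that both graphs arise by crossing dormant links in $X(R^\circ)$, where $R^\circ$ is the set of open rules of $R$.

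For a dormant wire $W$, let $\nu_W$ be the following permutation of the vertices.
\begin{itemize}
\item It exchanges $W^0$ and $W^1$.
\item It negates all variables linked to $W$. They come in twos at each node, so this acts on the clouds.
\item If $W=W(\sigma,b)$ is not a source wire, it exchanges $D(\rho,b,0)$ and $D(\rho,b,1)$ for every rule $\rho$ with head $\sigma$.
\end{itemize}
No rule of $R^\circ$ has an inactive head, so the exchanged detectors have only straight links in $X(R^\circ)$. Thus, $\nu_W$ is an automorphism of $X(R^\circ)$. It fixes all marked vertices: a mark on a moved vertex would activate the signal of $W$ if it is a source, and would block $b$ otherwise.

The orbits of the group generated by all $\nu_W$ form an equitable partition for $(X(R^\circ),\g)$. For a dormant link, the wire lies in one orbit, and so does the pair. Toggling the link hence changes no vertex's number of neighbors in any orbit. Lemma~\ref{lem:equitable} completes the proof.
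\end{proof}

The next lemma is the classical lower bound for searching a tree \citep{parsons,kirousis}. We include a proof for completeness.

\begin{lemma}\label{lem:fugitive}
Let $Z_0,\dots,Z_t$ be sets of at most $d$ nodes of the complete ternary tree of depth $d$. There are nodes $r_i\notin Z_i$ such that the path from $r_i$ to $r_{i+1}$ avoids $Z_i\cap Z_{i+1}$ for all $i<t$.
\end{lemma}

\begin{proof}
The case $d=0$ is trivial. For $d\ge1$, call a subtree below the root \emph{full} at time $i$ if it contains $d$ nodes of $Z_i$, and hence all of $Z_i$. Cut $0,\dots,t$ at the times with a full subtree into intervals that share their endpoints. In each interval, one of the three subtrees is never full, and we apply induction to it. At a shared endpoint $i$, this gives two nodes outside the full subtree. The path between them avoids $Z_i$, so we may keep the first as $r_i$.
\end{proof}

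A \emph{run} is the sequence of markings of a sampler. Its \emph{trace} is obtained by replacing each marked vertex by its cell.

\begin{lemma}\label{lem:blind}
Let $R,R'$ be sets of rules with symmetric difference $\Delta$. Run the same deterministic $K$-sampler on $X(R)$ and $X(R')$, starting from a marking $\g_0$ with no mark in a detector of a rule in $\Delta$. Let $h=(h_0,\dots,h_t)$ be a trace in which, with respect to $R$, all rules of $\Delta$ are closed at times $0,\dots,t-1$. Then $h$ has the same probability in both graphs. If these rules are also closed at time $t$, the same holds for $h$ jointly with any sequence of histograms.
\end{lemma}

\begin{proof}
Let $Z_i$ be the set of nodes blocked at time $i$, and let $Z_{t+1}=Z_t$. One of $Z_i$ and $Z_{i+1}$ contains the other, so Lemma~\ref{lem:fugitive} applies to the sets $Z_i\cup Z_{i+1}$. It yields nodes $r_i\notin Z_i$ such that the path from $r_i$ to $r_{i+1}$ avoids $Z_{i+1}$.

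Let $i$ be a time at which all rules of $\Delta$ are closed. In each detector $D(\rho,b,1)$ with $\rho\in\Delta$, choose a link at $r_i$ that is dormant at time $i$. Let $\Phi_i$ be the product of the flips between these links and the base links. If we toggle the chosen links in $X(R)$, then $\Phi_i$ maps the resulting graph isomorphically onto $X(R')$. By Lemma~\ref{lem:dormant}, for every marking $\g$ with cells $h_i$ and every vertex $v$,
\begin{equation}\label{eq:colors}
\chi_\g(v)\text{ in }X(R)\quad\text{equals}\quad\chi_{\Phi_i\g}(\Phi_iv)\text{ in }X(R').
\end{equation}
Moreover, $\Phi_0$ fixes $\g_0$. Whenever $\Phi_i$ and $\Phi_{i+1}$ are both defined, they differ by flips along the path from $r_i$ to $r_{i+1}$, so they agree on all cells of $h_{i+1}$.

Map a sequence of markings $\g_0,\dots,\g_t$ with trace $h$ to the sequence $\g'_0=\g_0$, $\g'_{i+1}=\Phi_i\g_{i+1}$. By the above, $\g'_i=\Phi_i\g_i$ whenever $\Phi_i$ is defined. Thus, if a step of the first sequence erases a mark, so does that of the second, and if it places a mark on $v$, the second places it on $\Phi_iv$. The maps $\Phi_i$ depend only on $h$, so this is a bijection on the sequences with trace $h$.

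By \eqref{eq:colors}, corresponding sequences show the same histograms at times $0,\dots,t-1$, so the sampler makes the same choices. Also, $v$ and $\Phi_iv$ lie in classes of the same color and size. Hence, corresponding sequences are equally likely. If $\Phi_t$ is defined, their last histograms agree as well.
\end{proof}

\subsection{Climbing the tower is slow}

In this subsection, we run a deterministic $K$-sampler on $H$ for $T$ steps. Let $M_\ell(t)\subseteq U$ be the set of values of those indices of marked vertices at time $t$ that have level at most $\ell$. We have $|M_\ell(t)|\le3K$. Set $Q=|F|^{6K}$.

\xhdr{Events}
Let $Y,Y'$ be $F_{\ell-1}$-subspaces of $U$, and write $F_\ell Y$ for the $F_\ell$-span of $Y$. Take $v_1,\dots,v_r\in Y'$ forming an $F_{\ell-1}$-basis of $(Y'+Y)/Y$. We say that $Y'$ is \emph{$\ell$-free over $Y$} if $v_1,\dots,v_r$ are $F_\ell$-independent modulo $F_\ell Y$. This does not depend on the choice of the basis.

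For $\ell=0,\dots,s-1$, we define certain times, the \emph{$\ell$-events}, and subspaces $Y_\ell(t)$.
\begin{itemize}
\item Every time is a $0$-event, and time $0$ is an $\ell$-event for all $\ell$.
\item $Y_\ell(t)$ is the $F_\ell$-span of $M_\ell(\tau)$, where $\tau$ is the last $\ell$-event with $\tau\le t$.
\item For $\ell,t\ge1$, time $t$ is an $\ell$-event if it is an $(\ell-1)$-event and $Y_{\ell-1}(t)$ is not $\ell$-free over $Y_{\ell-1}(t-1)$.
\end{itemize}
All of this depends only on the trace. We first show that new values reach level $\ell$ only through $\ell$-events.

\begin{lemma}\label{lem:confined}
If $(A_{\ell,i},x)$ is active at time $t$, then $x\in Y_\ell(t)$.
\end{lemma}

\begin{proof}
This is clear for $\ell=0$. By \eqref{eq:active} and induction on $\ell$, it suffices to show, for $\ell\ge1$, that
\begin{equation}\label{eq:invariant}
\x\in Y_{\ell-1}(t)^s\text{ and }L_\ell(\x)=0\quad\Longrightarrow\quad\x\in Y_\ell(t)^s.
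\end{equation}
We use induction on $t$. If $t$ is an $\ell$-event, then $Y_{\ell-1}(t)\subseteq Y_\ell(t)$. If $t$ is not an $(\ell-1)$-event, then neither space changes.

In the remaining case, $Y_\ell(t)=Y_\ell(t-1)$, and $Y_{\ell-1}(t)$ is $\ell$-free over $Y=Y_{\ell-1}(t-1)$. With $v_1,\dots,v_r$ as in the definition, write $x_i=y_i+\sum_m\mu_{i,m}v_m$, where $y_i\in Y$ and $\mu_{i,m}\in F_{\ell-1}$. Modulo $F_\ell Y$, we get
\[
0=L_\ell(\x)\equiv\sum_{m=1}^r\Bigl(\sum_{i=1}^s c_{\ell,i}\,\mu_{i,m}\Bigr)v_m.
\]
By freeness, each inner sum vanishes. The $c_{\ell,i}$ are independent over $F_{\ell-1}$, so all $\mu_{i,m}$ are zero. Hence, $\x\in Y^s$, and \eqref{eq:invariant} at time $t-1$ applies.
\end{proof}

Let $e_\ell$ be the expected number of $\ell$-events among the times $1,\dots,T$. Thus, $e_0=T$.

\begin{lemma}\label{lem:rare}
For all $\ell\in[s-1]$, we have $e_\ell\le(Q/N)\,e_{\ell-1}$.
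\end{lemma}

\begin{proof}
Condition on a run up to a time $\tau$ that is an $(\ell-1)$-event. Let $\g_\tau$ be its last marking, and let $Y=Y_{\ell-1}(\tau)$. Let $\mathcal{H}$ be the set of continuations $(h_\tau,\dots,h_{\tau'})$ of its trace in which $\tau'\le T$ is the first $(\ell-1)$-event after $\tau$. We show that, conditioned on the continuation lying in $\mathcal{H}$, the time $\tau'$ is an $\ell$-event with probability at most $Q/N$. Summing over $\tau$ and the runs up to $\tau$ then gives the lemma.

Let $\Gamma$ be the group of $F_{\ell-1}$-linear bijections of $U$ that fix $Y$ pointwise. For $\gamma\in\Gamma$, let $\pi$ apply $\gamma$ to the values of all signals of level at most $\ell-1$ and fix all other signals. Then $\pi$ permutes the rules, cells, and vertices, and it is an isomorphism from $X(R_H)$ to $X(\pi R_H)$. It fixes $\g_\tau$ because $M_{\ell-1}(\tau)\subseteq Y$.

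\emph{Step 1: $\pi$ permutes $\mathcal{H}$.}
For $i\le\ell-1$, the time $\tau$ is an $i$-event, $\gamma$ is $F_i$-linear, and applying $\pi$ to a continuation replaces $M_i(t)$ by $\gamma M_i(t)$ for all $t\ge\tau$. By induction on $i$, it preserves the $i$-events and replaces $Y_i(t)$ by $\gamma Y_i(t)$.

\emph{Step 2: $h$ and $\pi h$ are equally likely for $h\in\mathcal{H}$.}
Let $\Delta$ be the symmetric difference of $R_H$ and $\pi R_H$. The functions of gates of level below $\ell$ commute with $\gamma$, and $\pi$ fixes the rules of gates of level above $\ell$. A rule of level $\ell$ is fixed unless it has an input $(A_{\ell-1,j},x)$ with $x\notin Y$. So every rule in $\Delta$ has such an input.

It follows that $\g_\tau$ has no mark in a detector of a rule in $\Delta$. Further, along any member of $\mathcal{H}$, we have $Y_{\ell-1}(t)=Y$ for $\tau\le t<\tau'$. By Lemma~\ref{lem:confined}, all rules of $\Delta$ are closed at these times. Using first the isomorphism $\pi$ and then Lemma~\ref{lem:blind} for $\pi h\in\mathcal{H}$, we obtain
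\[
\Pr\nolimits_{X(R_H)}[h]=\Pr\nolimits_{X(\pi R_H)}[\pi h]=\Pr\nolimits_{X(R_H)}[\pi h].
\]
Here, in each graph, the sampler continues from $\g_\tau$ with the same record of past observations.

\emph{Step 3: averaging over $\Gamma$.}
By Steps 1 and 2, it suffices to fix $h\in\mathcal{H}$, set $Y'=Y_{\ell-1}(\tau')$, and bound the probability that $\gamma Y'$ is not $\ell$-free over $Y$ for a uniformly random $\gamma\in\Gamma$. Let $v_1,\dots,v_r\in Y'$ be a basis of $(Y'+Y)/Y$, so $r\le3K$. Given $\gamma v_1,\dots,\gamma v_{m-1}$, the vector $\gamma v_m$ is uniform outside the $F_{\ell-1}$-span $S$ of these vectors and $Y$. It lies in $F_\ell S$ with probability
\[
\frac{|F_\ell S|-|S|}{N-|S|}\le\frac{|F_\ell S|}{N}\le\frac{|F|^{3K+m-1}}{N}.
\]
If this happens for no $m$, then $\gamma Y'$ is $\ell$-free over $Y$. The sum of these bounds over $m\le3K$ is at most $Q/N$.
\end{proof}

\subsection{Completing the proof}

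\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is Lemma~\ref{lem:distinguish}. For (b), we first bound the advantage by $T(Q/N)^s$. We may assume that $Q\le N$ and, by fixing its random choices, that the sampler is deterministic.

For $x\in U$, let $p(x)$ be the probability, on $H$, that $(A_{s-1,1},x)$ is active at some time in $0,\dots,T$. The rules in $R_G\setminus R_H$ are closed as long as $(A_{s-1,1},x^*)$ is inactive. By Lemma~\ref{lem:blind}, the advantage is at most $p(x^*)$.

Any $F$-linear bijection of $U$, applied to all sorts of level below $s$, induces an automorphism of $H$. Hence, $p(x)$ is the same for all nonzero $x$. By Lemma~\ref{lem:confined}, every value that becomes active in $A_{s-1,1}$ lies in $Y_{s-1}(\tau)$ for some $(s-1)$-event $\tau$. This space has at most $Q$ elements, and it is $\{0\}$ for $\tau=0$. Lemma~\ref{lem:rare} now gives
\[
(N-1)\,p(x^*)\le(Q-1)\,e_{s-1}\le(Q-1)\,T\,(Q/N)^{s-1},
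\]
and therefore $p(x^*)\le T(Q/N)^s$.

It remains to choose $N$. There are at most $s^3$ gates, each with $N^3$ rules. Each rule has $2|B|$ detectors with $O(|B|)$ vertices each, and $|B|=O(9^K)$. So the graphs have at most $c_0\,81^KN^3$ vertices, where $c_0$ depends only on $k$. Let $N$ be the largest power of $|F|$ with $c_0\,81^KN^3\le n$, and pad both graphs to $n$ vertices. If $C$ is large enough in terms of $k$, then $n\ge C^K$ ensures $N\ge|F|$, and
\[
\Bigl(\frac QN\Bigr)^s=\frac{|F|^{6Ks}}{(N^3)^k}\le\frac{|F|^{6Ks}\,(c_0\,81^K|F|^3)^k}{n^k}\le\frac{C^K}{n^k}.
\]
Finally, charge each edge to its cloud vertex or handle if it has one, to its pair vertex if it is part of a link, and otherwise to one of its wire vertices. No vertex is charged more than eight edges.
\end{proof}

\section{Restarting samplers: Proof of Theorem~\ref{thm:restart}}

\begin{proof}[Proof of part (a)]
For a uniformly random $k$-tuple, the probabilities of some histogram differ by at least $n^{-k}$ between the two graphs. Compare its frequency among $4n^{2k}$ independent tuples with the midpoint of the two probabilities. By Chebyshev's inequality, this test errs with probability at most $1/4$ on either graph.
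\end{proof}

\xhdr{Construction of the graphs}
Let $N$ be a positive integer and $\omega\in\{0,1\}^k$. The graph $J(\omega)$ has vertices $p_i^0,p_i^1$ for each $i\in[k]$. For each $\varepsilon\in\{0,1\}^k$ of even weight, it has a cloud vertex adjacent to all $p_i^{\varepsilon_i}$. Each $p_i^e$ is further adjacent to $2N+1$ \emph{hubs} of its own, and each hub is adjacent to its own \emph{block} of six vertices. Among the blocks of $p_i^e$, exactly $N+(e\oplus\omega_i)$ induce a hexagon, and the others induce two triangles. Labels record the kind of a vertex and, outside the cloud, its group $i$.

Exchanging $p_i^0$ and $p_i^1$ for an even number of indices $i$ shows that the isomorphism type of $J(\omega)$ depends only on the parity of $\omega$. Call the two types $J_0$ and $J_1$. They have $2^{k-1}+2k+14k(2N+1)$ vertices. We choose $N=\Theta(n)$ maximal and pad with isolated vertices.

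\begin{proof}[Proof of part (b)]
Call a $k$-tuple \emph{special} if, for some $\varepsilon$ of even weight, each $g_i$ lies in a hexagon of $p_i^{\varepsilon_i}$. The histogram determines whether a tuple is special. Indeed, a mark in a block reveals whether it lies on a triangle and gives its hub and the adjacent $p_i^{\varepsilon_i}$ unique colors, after which the \WL{1} detects whether these $k$ vertices have a common neighbor in the cloud. The number of special tuples of $J(\omega)$ is
\[
6^k\sum_{\varepsilon\text{ even}}\ \prod_{i=1}^k\bigl(N+(\varepsilon_i\oplus\omega_i)\bigr)=\frac{6^k}{2}\Bigl((2N+1)^k+(-1)^{k+|\omega|}\Bigr).
\]
Hence, the \OSWL{k} distinguishes $J_0$ and $J_1$.

Now let $K\le N/2$. A restarting sampler holds no marks between episodes, and its observations are invariant under isomorphism. On input $J_b$, we may therefore draw the graph afresh for each episode: choose $\omega$ uniformly with parity $b$, and choose the hexagons among the blocks of each $p_i^e$ uniformly and independently.

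Consider the partition whose classes are the unmarked blocks and the singletons of all other vertices. It is equitable, with numbers that do not depend on the types of the unmarked blocks. By Lemma~\ref{lem:equitable}, an episode can be simulated by adaptively querying the types of at most $K$ blocks.

Fix the past episodes. Let $P_b$ be the distribution of the transcript of the next simulated episode, and let $P=(P_0+P_1)/2$, which corresponds to a uniform $\omega$. Given $\omega$, the probability of a transcript is $w\prod_i f_i(\omega_i)$, where $w$ does not depend on $\omega$ and $f_i(\omega_i)$ is the probability of the answers in group $i$. Summing over all $\omega$ of parity $b$ yields
\[
\frac{P_b}{P}=1+(-1)^b\prod_{i=1}^k\delta_i,\qquad
\delta_i=\frac{f_i(0)-f_i(1)}{f_i(0)+f_i(1)}=\tanh\Bigl(\frac12\ln\frac{f_i(0)}{f_i(1)}\Bigr).
\]
Under $P$, the number $\delta_i$ is the conditional expectation of $(-1)^{\omega_i}$ given the transcript. As the answers arrive, it evolves as a martingale starting at $0$.

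Before each query, the numbers of unqueried blocks of a given type at $p_i^e$ under $\omega_i=0$ and $\omega_i=1$ differ by one, and both exceed $N/2$. So an answer changes $\ln(f_i(0)/f_i(1))$ by at most $2/N$, and $\delta_i$ by at most $1/N$. Azuma's inequality gives $P(|\delta_i|>y)\le2\exp(-y^2N^2/(2K))$, and integration gives
\[
\E_P\bigl[\delta_i^{2k}\bigr]\le\eta,\qquad\text{where }\eta=2\,k!\,(2K/N^2)^k.
\]
By H\"older's inequality, $\E_P[\prod_i\delta_i^2]\le\eta$. This expectation is the chi-squared divergence of $P_b$ from $P$, which bounds the Kullback--Leibler divergence.

By the chain rule, $m$ episodes on $J_b$ have Kullback--Leibler divergence at most $m\eta$ from the process that draws a uniform $\omega$ in each episode. Pinsker's inequality and the triangle inequality bound the advantage by $\sqrt{2m\eta}$. Thus, separation requires $m\ge1/(8\eta)$, which is at least $c\,(n^2/K)^k$ for a suitable $c>0$ depending only on $k$.
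\end{proof}

\section{Subgraph selection policies as samplers: Proof of Proposition~\ref{prop:capture}}

\begin{proof}
The color $\chi_\g(v)$ determines the color of $v$ under every marking obtained from $\g$ by erasing marks. Together with the histogram, it therefore determines the MPNN features of $v$ in all subgraphs defined by the current marks. The histogram determines all their pooled features. Any distribution on the vertices computed from these features is constant on color classes. A sampler draws from it by first choosing a color with the appropriate total probability.

For (a), the upstream scores are constant on the color classes of the unmarked graph. Each subgraph consists of the $K$ vertices with the largest scores after adding independent, identically distributed noise. The sampler knows the class sizes, so it can simulate the sequence of colors of these vertices. Given this sequence, each vertex is uniform among the not yet selected vertices of its color. This set is a union of current color classes, so the sampler can place the marks in turn. The downstream output is a function of the $m$ resulting histograms.

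For (b), the sampler holds all $m$ tuples, which it initializes uniformly. The Q-values, the state matrix, and the output are functions of the present and past features described above. To replace a vertex, the sampler places its spare mark on the new vertex and erases the old mark, which becomes the spare one.

For (c), each root is drawn from a distribution computed from the vertex features of the subgraphs selected so far. The sampler places one mark per root and keeps all of them. The output is then a function of the final histogram.
\end{proof}

\end{document}
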